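# Optimal Prediction of Unseen Species with Multiplicity in Relative Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ observations from an unknown distribution, Hao and Li studied the number $U_\mu$ of unseen symbols that will appear at least $\mu$ times in $an$ further observations. They measured the error against the largest possible value of $U_\mu$. We ask how large $U_\mu$ must be before it can be predicted to within a small fraction of *itself*, with no assumption on the distribution. We show that the limit of such prediction is $a\approx(\log n)/\mu$. Within this limit, and for growing $\mu$, there is a sharp threshold at $u_*=\exp\big((108a^2\mu^2\log n/\pi)^{1/3}\big)$. Above the threshold, a linear estimator has vanishing relative error. Below it, no estimator improves on predicting zero. We also determine the exact error exponent well above the threshold. For the classical unseen species problem with fixed $a$, relative prediction is possible precisely for targets of size $\exp(\omega((\log n)^{1/3}))$.

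## 1 Introduction

Let $X^n$ and $Y^m$ be independent samples from an unknown discrete distribution $p$, where $m=an$. Write $N_x$ and $M_x$ for the counts of symbol $x$ in the two samples, and $\Phi_i$ for the number of symbols with $N_x=i$. The task is to predict, from $X^n$ alone,

$$U_\mu\triangleq\sum_x \mathbb 1_{N_x=0}\cdot\mathbb 1_{M_x\ge\mu}.$$

The case $\mu=1$ goes back to Fisher, Corbet and Williams [6] and to Good and Toulmin [7]. Orlitsky, Suresh and Wu [12] showed that $U_1$ can be predicted with error $o(m)$ up to $a\approx\log n$.

Hao and Li [8] introduced the multiplicity $\mu$. They normalized the error by $m/\mu$, obtained mean-square bounds of the form $n^{-\Theta(1/a)}$, and proposed $a\approx(\log n)/\mu$ as the limit of estimation.

This normalization leaves two matters open. First, at the proposed limit their bounds are $e^{-\Theta(\mu)}$, so for growing $\mu$ they do not show that prediction fails there. Second, $U_\mu$ can be far smaller than $m/\mu$, and the guarantee then says little. A naturalist who wants several specimens of each new species would like to know the number of such species to within a few percent, even when that number is modest.

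We therefore define the *relative risk at level $u\ge1$*,

$$\mathcal R(u)\triangleq\inf_{\hat U}\ \sup_p\ \mathbb E_p\left(\frac{\hat U-U_\mu}{\max\{u,\ \mathbb E_pU_\mu\}}\right)^2 .$$

At $u=m/\mu$ this is exactly the minimax risk of [8]. In general, $\mathcal R(u)\to0$ gives a single estimator whose relative error vanishes on every distribution with $\mathbb EU_\mu\ge u$. The risk is nonincreasing in $u$, and the zero estimator gives $\mathcal R(u)\le1+1/u$ by Lemma 1 below.

### 1.1 New results

Throughout, $n\to\infty$ and all parameters may depend on $n$, subject to

$$1\le a\le\sqrt n,\qquad 1\le\mu=o(\log n).$$

The first theorem shows that $(\log n)/\mu$ is the limit of prediction in relative error.

**Theorem 1.** *Fix $\gamma\in(0,1)$. If $a\mu/\log n\to0$, then $\mathcal R(n^\gamma)\to0$. If $a\mu/\log n\to\infty$, then $\mathcal R(n^\gamma)\to1$.*

Within this limit, targets much smaller than $n^\gamma$ are predictable. Define the *critical level* $u_*$ by

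$$\log u_*\triangleq\Big(\frac{108}{\pi}\,a^2\mu^2\log n\Big)^{1/3}.$$

**Theorem 2.** *Suppose that $a\mu=o(\log n)$ and $\mu\to\infty$. For fixed $\gamma>0$,*

$$\mathcal R(u_*^\gamma)\to\begin{cases}1&\text{if }\gamma<1,\\ 0&\text{if }\gamma>1.\end{cases}$$

The next theorem gives the error exponent, and also covers bounded $\mu$.

**Theorem 3.** *Suppose that $\log u/\log u_*\to\infty$ and $u=n^{o(1)}$. Then*

$$\log\frac1{\mathcal R(u)}=\Big(\frac{16}{(3\pi)^{3/2}}+o(1)\Big)\frac{(\log u)^{3/2}}{a\sqrt{\log n}}.$$

**Corollary 1.** *For fixed $a$ and $\mu$, we have $\mathcal R(u)\to0$ if and only if $\log u/(\log n)^{1/3}\to\infty$.*

All upper bounds are attained by linear combinations of the $\Phi_i$. All lower bounds apply to arbitrary estimators and use only distributions with $\mathbb EU_\mu\ge u$.

The cube root comes from symbols with $np_x\approx\log n$. Such symbols can contribute a negligible part of $U_\mu$ while adding so much noise to the $\Phi_i$ that they mask the rarer symbols.

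### 1.2 Related Work

**Unseen species problem** For $\mu=1$ and fixed $a\ge1$, Polyanskiy and Wu [13] showed that the worst-case additive error is $n^{a/(a+1)}$ up to logarithmic factors. Eriksson [4] improved those factors using an optimized linear estimator. These worst-case bounds certify relative accuracy only for targets of polynomial size. Corollary 1 lowers the required size to $\exp(\omega((\log n)^{1/3}))$ and shows that this is optimal.

Relative guarantees are known under regularly varying tails [2, 4, 5]. For the missing mass, Mossel and Ohannessian [11] showed that distribution-free relative estimation is impossible. We know of no earlier determination of the target size at which distribution-free relative prediction of $U_\mu$ becomes possible.

**Functional estimation and approximation** Moment-matching lower bounds were developed for support size in [15]. The convex duality between linear estimators and pairs of priors, and its study by complex analysis, come from [13]; Lemma 7 adapts that duality to our loss. Reading approximability from a potential-theoretic condition is the principle of weighted approximation with varying weights [14]. Our constructions use Hörmander's $\bar\partial$-estimate [9] and a small-norm Riemann–Hilbert argument in the manner of [3]. The new work is the reduction to two extremal problems and their explicit solution.

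**Outline** Section 2 reduces the upper bounds to an approximation problem. Section 3 approximates the Poisson tail in relative error, and Section 4 constructs the estimator. The technical lemmas and the lower bounds are proved in the supplementary material.

## 2 Risk Decomposition and Poisson Sampling

Write $L=\log n$, $\ell=\log u$ and $\ell_*=\log u_*$, and set

$$\Lambda\triangleq\frac{2\ell}{3\pi},\qquad R\triangleq\sqrt{2\Lambda L},\qquad \sigma\triangleq\frac{4\Lambda}{\sqrt R},\qquad T\triangleq\frac{\sigma^2}{4a}.$$

Substitution gives

$$T=\frac{8}{(3\pi)^{3/2}}\frac{\ell^{3/2}}{a\sqrt L}=\frac{16\mu}{\pi^2}\Big(\frac{\ell}{\ell_*}\Big)^{3/2}.\tag{1}$$

Inequalities are asserted for large $n$. The positive constants $c,C$, and those implicit in $\lesssim$, depend only on parameters declared fixed. An entire function is *real* if it is real on $\mathbb R$.

Let $F(y)\triangleq\Pr(\mathrm{Poi}(y)\ge\mu)$ and $f(\lambda)\triangleq F(a\lambda)$. Then

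$$\frac{F(y)}{y^\mu}=\frac1{(\mu-1)!}\int_0^1t^{\mu-1}e^{-ty}\,dt\tag{2}$$

is decreasing in $y$. Since $f(L)\ge1/2$, it follows that

$$(\lambda/D)^\mu\le2f(\lambda)\qquad\text{for } D\ge L\text{ and }0\le\lambda\le D.\tag{3}$$

**Lemma 1.** *We have $\mathrm{Var}(U_\mu)\le\mathbb EU_\mu$. Further, let $n-n^{2/3}\le n'\le n$, $\lambda_x=n'p_x$, and $\Theta\triangleq\sum_xe^{-\lambda_x}f(\lambda_x)$. Then $|\mathbb EU_\mu-\Theta|\le n^{-1/4}(1+\Theta)$.*

**Variances** For an entire function $g(z)=\sum_ks_kz^k/k!$, define the *Fock norm*

$$\|g\|_D^2\triangleq\sum_k|s_k|^2\frac{D^k}{k!}=\frac1{\pi D}\int_{\mathbb C}|g(z)|^2e^{-|z|^2/D}\,dA(z).$$

By Cauchy–Schwarz,

$$|g(z)|\le\|g\|_D\,e^{|z|^2/(2D)}.\tag{4}$$

With $D=L$, this norm controls the variance of $\sum_k s_k\Phi_k$ relative to the target.

**Lemma 2.** *Let $u\to\infty$ with $u=n^{o(1)}$, and fix $c\in(0,1)$. Suppose that a real polynomial $g(z)=\sum_{\mu\le k\le L}s_kz^k/k!$ satisfies*

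$$|g-f|\le\epsilon f\ \text{ on }[0,2L],\qquad e^{-\lambda}|g(\lambda)|\le1/n\ \text{ for }\lambda\ge2L,\qquad\|g\|_L^2\le u^{1-c}.$$

*Then a linear estimator achieves $\mathcal R(u)\lesssim\epsilon^2+u^{-c}$.*

*Proof.* First take a sample of size $N'\sim\mathrm{Poi}(n')$, where $n'=n-n^{2/3}$, and let $\hat U^{\mathrm P}=\sum_k s_k\Phi_k$. Its mean is $\sum_xe^{-\lambda_x}g(\lambda_x)$. At most $n$ symbols have $\lambda_x>L$, so this mean is within $\epsilon\Theta+2$ of $\Theta$.

The counts are independent, so the variance is at most $\sum_xe^{-\lambda_x}\sum_ks_k^2\lambda_x^k/k!$. For $\lambda\le L$, the inner sum is at most $(\lambda/L)^\mu\|g\|_L^2\le2f(\lambda)\|g\|_L^2$ by (3). For $\lambda>L$, it is at most $(\lambda/L)^L\|g\|_L^2\le e^\lambda\|g\|_L^2/n$. Hence

$$\mathrm{Var}(\hat U^{\mathrm P})\le(2\Theta+1)u^{1-c}.$$

Given $X^n$, apply $\hat U^{\mathrm P}$ to the first $N'$ observations, and output zero if $N'>n$. This adds at most $\Theta^2\Pr(N'>n)\le\Theta^2/n$ to the mean-square error about $\Theta$. Lemma 1 now gives the risk bound.

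Finally, average over $N'$ and over the orderings of $X^n$. The result is linear in the $\Phi_i(X^n)$, and by Jensen's inequality its risk is no larger. $\square$

## 3 Entire Functions and Approximation of Poisson Tails

We approximate $F(x^2)$ in relative error by entire functions of exponential type. The required type is governed by the large-deviation profile

$$\phi(x)\triangleq\begin{cases}1-x^2+2\log|x|,&|x|\le1,\\0,&|x|\ge1.\end{cases}$$

The Chernoff bound and Stirling's inequality give

$$\frac{e^{\mu\phi(x)}}{e\sqrt\mu}\le F(\mu x^2)\le e^{\mu\phi(x)}.\tag{5}$$

Put $\phi_0(x)\triangleq\phi(x)-1-2\log|x|$. Let $\mathsf P[\cdot]$ denote the Poisson integral in the upper half-plane, with variable $z=x+iy$.

**Lemma 3.** *The function $\mathsf P[\phi_0]$ is $C^1$ on the closed upper half-plane. It satisfies $\partial_y\mathsf P[\phi_0]\ge-8/\pi$ there, with equality at the origin.*

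**Approximation function** Remove the zero of $F$ at the origin by setting $W(z)\triangleq F(z^2)/z^{2\mu}$. By (2), $W$ is entire and

$$0<W(x)\le1/\mu!,\qquad|W(x+iy)|\le e^{y^2}W(x).\tag{6}$$

**Lemma 4.** *Let $b\ge1$ satisfy $\delta\triangleq e\sqrt\mu\,e^{-b^2}\le1/6$. There is an even real entire function $G$ such that $|G/W-1|\le6\delta$ on $\mathbb R$ and*

$$|G(z)|\le\frac2{\mu!}\exp\Big(\big(\tfrac8\pi\sqrt\mu+2b+1\big)|\operatorname{Im}z|\Big).$$

Thus for large $\mu$, a type slightly above $\frac8\pi\sqrt\mu$ suffices. Lemma 9 shows that no smaller constant works.

## 4 Estimator Construction and Variance Analysis

**Reducing the norm** A function of type $\sigma$ in $\sqrt z$ can have squared Fock norm about $u^{4/\pi}$, which is too large for Lemma 2. The next lemma reduces the norm while barely changing the function on the positive axis.

**Lemma 5.** *Fix $\theta\in(0,1)$ and assume $L^{1/4}\le\ell=o(L)$. Let $h_0$ be a real entire function with $|h_0(z)|\le\exp(\theta\sigma|\operatorname{Im}\sqrt z|)$. Then there is a real entire function $h$ such that*

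1. *$|h-h_0|\le u^{-c}$ on $[0,2L]$;*
2. *$|h(z)|^2\le\exp\big((1-c)(\ell+|z|^2/L)\big)$ on $\mathbb C$;*
3. *$|h(z)|\le n^{o(1)}$ for $|z|\le8L$.*

**Approximation and estimator** Assume $\ell_*\le\ell=o(L)$ and fix $\theta\in(0,1)$. Set

$$b=\theta\sqrt T-\tfrac4\pi\sqrt\mu-\tfrac12,$$

and suppose that $b$ satisfies the hypotheses of Lemma 4. Since $2\sqrt{aT}=\sigma$, Lemma 5 applies to $h_0(z)=\frac{\mu!}2G(\sqrt{az})$. Define

$$g_1(z)\triangleq\frac2{\mu!}(az)^\mu h(z)=A\Big(\frac z{2L}\Big)^\mu h(z),\qquad A\triangleq\frac{2(2aL)^\mu}{\mu!}.$$

Our polynomial $g$ is the Taylor polynomial of $g_1$ of degree $\lfloor L\rfloor$.

**Bias and variance analysis** Put $\xi=a\mu/L$. Then $\ell_*\asymp\xi^{2/3}L$, so $\xi\to0$ and

$$\log(A/2)\le\frac{\xi L}a\log\frac{2ea^2}\xi\lesssim\xi L\log\frac1\xi=o(\ell).$$

Hence $A=u^{o(1)}$. By Lemma 4, property 1 and (3),

$$|g_1-f|\le(6\delta+2Au^{-c})f\quad\text{on }[0,2L].$$

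Next, $|z/2L|^{2\mu}\le e^{\mu|z|^2/(4L^2)}\le e^{c|z|^2/(2L)}$. Property 2 therefore gives

$$\|g\|_L^2\le\|g_1\|_L^2\le(2/c)A^2u^{1-c}\le u^{1-c/2}.$$

By property 3 and Cauchy's estimate, the coefficient of $z^k$ in $g_1$ is at most $n^{o(1)}(8L)^{-k}$ in modulus. Consequently,

$$|g(\lambda)-g_1(\lambda)|\le n^{o(1)}4^{-L}(\lambda/2L)^\mu\le f(\lambda)/n\qquad(0\le\lambda\le2L),$$

$$|g(\lambda)|\le n^{o(1)}(\lambda/2L)^L\le n^{o(1)}e^{\lambda-2L}\le e^\lambda/n\qquad(\lambda\ge2L).$$

Lemma 2 now yields, after decreasing $c$,

$$\mathcal R(u)\lesssim\mu e^{-2b^2}+u^{-c}.\tag{7}$$

**Proof of the upper bounds** In Theorem 2, equation (1) gives $\sqrt T=\frac4\pi\gamma^{3/4}\sqrt\mu$. If $\gamma>1$ and $\theta$ is close to $1$, then $b\ge c\sqrt\mu$. Thus Lemma 4 applies and (7) tends to zero.

In Theorem 3, equation (1) gives $\mu=o(T)$ and $T=o(\ell)$. Thus (7) is at most $e^{-(2\theta^2-o(1))T}$, and we let $\theta\uparrow1$.

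For Theorem 1, the condition $a\mu=o(L)$ implies $\ell_*=o(L)$. Apply the preceding bound with $\ell=\sqrt{\ell_*L}$, and use the monotonicity of $\mathcal R$. $\square$

## Broader Impact

The results say when a percentage-accurate forecast of new species, words or active users can be guaranteed without a model. The conditions of Lemma 2 are convex in at most $\log n$ unknowns, so the coefficients can be sought by convex optimization. The theorems are asymptotic, and we make no claim about performance at practical sample sizes. At polynomial levels $u=n^\gamma$, we determine the limit on $a$ only in order of magnitude; its constant remains open.

# Supplementary Material

## A Proof of Lemma 1

Multinomial counts are negatively associated [10], and the two samples are independent. Hence the indicators defining $U_\mu$ have nonpositive pairwise covariances, which gives the variance bound.

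For the mean, symbols with $p_x>2L/n$ contribute at most $n^{-1+o(1)}$ in total to either $\mathbb EU_\mu$ or $\Theta$. For $p=p_x\le2L/n$, we have $(1-p)^ne^{n'p}=1+O(Ln^{-1/3})$. Also,

$$\Pr(\mathrm{bin}(m,p)\ge\mu)=\mu\binom m\mu\int_0^pt^{\mu-1}(1-t)^{m-\mu}dt,\qquad F(mp)=\frac{m^\mu}{(\mu-1)!}\int_0^pt^{\mu-1}e^{-mt}dt.$$

Comparing integrands shows that the ratio of these quantities is $1+O(\mu^2/m+\mu p+mp^2)=1+O(L^2n^{-1/2})$. Finally, $(n'/n)^\mu\le f(n'p)/F(mp)\le1$ by (2). Multiply the three estimates and sum over $x$. $\square$

## B Proof of Lemma 3

In the upper half-plane, with the principal logarithm, let

$$\Xi(z)=-\frac2z+\frac2{\pi i}\Big(\frac1z-z\Big)\log\frac{z-1}{z+1}+\frac{4i}\pi.$$

This function extends continuously to $\mathbb R$, with $\Xi(0)=8i/\pi$, and it is $O(1/|z|)$ at infinity.

On $\mathbb R$, its real part is $-2x$ for $|x|\le1$ and $-2/x$ otherwise, which is $\phi_0'(x)$. Thus $\operatorname{Re}\int_0^z\Xi$ is harmonic, grows logarithmically, and has boundary values $\phi_0$. It therefore equals $\mathsf P[\phi_0]$, and $\partial_y\mathsf P[\phi_0]=-\operatorname{Im}\Xi$. On the real line,

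$$\operatorname{Im}\Xi(x)=\frac4\pi+\frac2\pi\Big(\frac1x-x\Big)\log\Big|\frac{1+x}{1-x}\Big|.$$

The second term is negative for $|x|>1$. For $|x|<1$ it equals $\frac4\pi(1-x^2)\sum_{k\ge0}\frac{x^{2k}}{2k+1}\le\frac4\pi$. The maximum principle gives $\operatorname{Im}\Xi\le8/\pi$ throughout the half-plane. $\square$

## C Proof of Lemma 4

By (5), $\log W(x)$ and $\mu\phi_0(x/\sqrt\mu)$ differ by a function whose oscillation is at most $\log(e\sqrt\mu)$. Lemma 3 thus gives

$$\mathsf P[\log W](x+iy)\ge\log W(x)-\tfrac8\pi\sqrt\mu\,y-\log(e\sqrt\mu).$$

Put $\tau=\frac8\pi\sqrt\mu+2b$. Let $E$ be a zero-free analytic function in the upper half-plane with $\log|E|=\mathsf P[\log W]+\tau y$. It extends continuously to $\mathbb R$ because $\log W$ is smooth. By (6), the function $q=W/E$ satisfies

$$|q|=1\ \text{ on }\mathbb R,\qquad|q(x+iy)|\le e\sqrt\mu\,e^{y^2-2by}.$$

In particular, $|q|\le\delta$ on the line $\Gamma=\{y=b\}$, which we orient from left to right.

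For bounded continuous $\varphi$ on $\Gamma$, define the modified Cauchy integral

$$\mathsf C\varphi(z)=\frac1{2\pi i}\int_\Gamma\varphi(\zeta)\frac{b\sin((\zeta-z)/b)}{(\zeta-z)^2}\,d\zeta.$$

It is analytic off $\Gamma$, and at distance $d$ from $\Gamma$ it satisfies

$$|\mathsf C\varphi|\le\frac b{2d}\,e^{d/b}\|\varphi\|_\infty.\tag{8}$$

Let $r=\mathsf C\varphi$ on $\{y<b\}$, and let $r^*(z)=\overline{r(\bar z)}$ on $\{y>-b\}$. By (8), $|r^*|\le2\|\varphi\|_\infty$ on $\Gamma$. Hence $\varphi\mapsto q+q^2r^*$ is a contraction with constant $2\delta^2$, and its fixed point has $\|\varphi\|_\infty\le2\delta$.

The identity $\varphi=q+q^2r^*$ extends $\varphi$ analytically to the upper half-plane, boundedly on each horizontal strip. By the residue theorem, for $0<y<b$ the function $r+\varphi$ equals the same Cauchy integral taken over any horizontal line between $\mathbb R$ and $z$. This representation continues $r+\varphi$ to the whole upper half-plane, with growth $O(e^{y/b})$.

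Set $G=E\cdot(r+\varphi)$. On the real line,

$$G=W\,(r/q+1+q\bar r)=W\big(1+2\operatorname{Re}(r\bar q)\big).$$

These values are real, so Schwarz reflection makes $G$ entire. By (8), $|r|\le3\delta$ on $\mathbb R$, and therefore $|G/W-1|\le6\delta$.

Since $|E|\le e^{\tau y}/\mu!$, the type of $G$ is at most $\tau+1$. As $|G|\le2/\mu!$ on $\mathbb R$, the Phragmén–Lindelöf principle gives the stated growth bound. Replacing $G$ by its even part preserves both conclusions. $\square$

## D Proof of Lemma 5

### D.1 An Extremal Weight

For $\beta\in(1,2]$, put $\kappa=2\beta-1$. For $s=x+iy$ in the strip $\Sigma=\{|y|\le\pi/4\}$, define

$$\rho(s)=\sinh s\,(\cosh s)^{1/\beta-1},\qquad\psi=\rho^2,\qquad V(s)=\tfrac12\cosh2x\sin2y+\kappa y.$$

The function $V$ is harmonic and odd. Also let $Q_\beta(\zeta)=|\zeta|^\beta+\kappa\pi/4$. Young's inequality gives $Q_\beta\le Q_2$, and our scales were chosen so that

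$$\Lambda Q_2(z/R)=\tfrac12\big(\ell+|z|^2/L\big).\tag{9}$$

**Lemma 6.** *(a) The odd function $\rho$ is injective on $\{|y|<\pi/3\}$, and $\operatorname{Re}\rho'\ge1/4$ on $\Sigma$.*

*(b) On $\Sigma$, we have $\cosh2x-\kappa\le2|\psi|^\beta\le\cosh2x$ and $|V|\le Q_\beta\circ\psi$. The functions $|V|$ and $Q_\beta\circ\psi$ have equal values and gradients on $\partial\Sigma$.*

*(c) On $\Sigma$, we have $2\beta\cos^2y\cos2y\,|\operatorname{Im}\rho|\le|V|$.*

*Proof.* Differentiation gives

$$\beta\rho'=(\cosh s)^{1/\beta}+(\beta-1)(\cosh s)^{1/\beta-2}.$$

We have $|\arg\cosh s|\le|y|$ and $\cos y\le|\cosh s|\le\cosh x$. So both terms have positive real part for $|y|<\pi/3$, which implies injectivity on this convex set. On $\Sigma$, the first term has real part at least $1/2$. This proves (a).

For (b), assume $y\ge0$, and write $H=\cosh2x$, $\vartheta=\pi/2-2y$ and $t=\sin\vartheta$. Then

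$$2|\psi|^\beta=(H-t)^\beta(H+t)^{1-\beta}.$$

This expression is at most $H$. It is convex in $t$, with tangent line $H-\kappa t$ at $t=0$. Therefore it is at least $H-\kappa$, and

$$2Q_\beta\circ\psi-2V\ge H(1-\cos\vartheta)+\kappa(\vartheta-\sin\vartheta)\ge0.$$

The same expansion shows that the left side is $O(\vartheta^2)$ for fixed $x$.

For (c), we have $|\beta\rho'|\le(\cosh^2x+\beta-1)/\cos^2y$ and $\partial_yV\ge2\cos2y\,(\cosh^2x+\beta-1)$. Integrate vertically from the real axis, where $\operatorname{Im}\rho=V=0$. $\square$

By (a), $\psi$ identifies only $s$ and $-s$. By (b), $\psi(\Sigma)$ is closed. We may thus define

$$v(\psi(s))=|V(s)|\ \text{ for }s\in\Sigma,\qquad v=Q_\beta\ \text{ outside }\psi(\Sigma).$$

Then $v$ is continuous and $0\le v\le Q_\beta$.

Moreover, $v$ is subharmonic on $\mathbb C$. Inside $\psi(\Sigma)$, it is harmonic off $[0,\infty)$ and attains its minimum value $0$ on that ray. Outside $\psi(\Sigma)$, it equals the subharmonic function $Q_\beta$. By (b), the two pieces join in a $C^1$ manner along the analytic curve $\psi(\partial\Sigma)$.

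### D.2 Correcting the Function

We use the following result [9, Theorem 4.4.2]. If $\omega$ is subharmonic on $\mathbb C$ and $\int|k|^2e^{-\omega}<\infty$, then the equation $\bar\partial w=k$ has a solution with

$$\int|w|^2e^{-\omega}(1+|\zeta|^2)^{-2}\le\int|k|^2e^{-\omega}.$$

Regard all functions as functions of $\zeta=z/R$, so that $|h_0|\le\exp(4\theta\Lambda|\operatorname{Im}\sqrt\zeta|)$. Fix $\theta<\theta_1<\theta_2<\theta_3<1$. By Lemma 6(c), we can fix $\beta<2$ close to $2$ and a small $y_1>0$ such that

$$|h_0|\le e^{\theta_1\Lambda v}\quad\text{on }\psi(\{|y|\le2y_1\}).$$

Choose a cutoff $0\le\chi\le1$ such that $\chi(\psi(s))$ is a smooth even function of $y$, equal to $1$ for $|y|\le y_1$ and to $0$ for $|y|\ge2y_1$. Extend it by zero.

On the support of $\nabla\chi$, Lemma 6(a) bounds $|\psi'|$ from below, so $|\nabla\chi|\le C$. On the same set, Lemma 6(b) gives $v\ge c(1+|\zeta|^\beta)$. Hörmander's theorem with $\omega=2\theta_2\Lambda v$ therefore provides $w$ with $\bar\partial w=h_0\bar\partial\chi$ and

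$$\int|w|^2e^{-2\theta_2\Lambda v}(1+|\zeta|^2)^{-2}\le Ce^{-2c\Lambda}.\tag{10}$$

The function $h=\chi h_0-w$ is entire, and its integral against the same weight is at most $C$. The mean-value inequality on discs of radius $1/\Lambda$ gives

$$|h(\zeta)|\le C\Lambda(1+|\zeta|^2)\exp\big(\theta_2\Lambda Q_\beta(|\zeta|+1/\Lambda)\big)\le\exp\big(\theta_3\Lambda Q_\beta(\zeta)\big).$$

Property 2 follows from (9). For $|z|\le8L$, the exponent is $O(\ell(L/\ell)^{\beta/2})=o(L)$, which gives property 3.

For property 1, take the disc of radius $L^{-10}$ about a point of $[0,2L/R]$. On this disc, $|\operatorname{Im}\sqrt\zeta|\le L^{-5}$. By Lemma 6(a), the disc lies in $\psi(\{|y|\le4L^{-5}\})$. There $\chi=1$, and

$$v\le|y|(\cosh2x+\kappa)\le|y|(2|\zeta|^\beta+6)\le1/\Lambda.$$

So $w=h_0-h$ is analytic on the disc, and (10) bounds its central value by $CL^{12}e^{-c\Lambda}$. Since $\ell\ge L^{1/4}$, this is at most $u^{-c}$ after decreasing $c$.

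Finally, replace $h$ by $(h(z)+\overline{h(\bar z)})/2$ to make it real. $\square$

## E Lower Bounds

Set $\lambda_0\triangleq\mu^2/(aL)$. By (5),

$$f(\lambda_0)\ge\frac{(\mu/L)^\mu}{e\sqrt\mu}=n^{-o(1)}.$$

Given $D$, $\eta$ and $\epsilon$, call a real entire function $g$ *admissible* if

$$\|g\|_D\le u^{1/2+\eta}\qquad\text{and}\qquad|g/f-1|\le\epsilon\ \text{ on }[\lambda_0,D].$$

### E.1 Connection between Prediction and Approximation

**Lemma 7.** *Fix $\eta,c\in(0,1)$. Suppose that $u\to\infty$, $D\ge\lambda_0$ and $ue^D\le n^{1-c}$. Let $\epsilon\ge u^{-o(1)}$ be bounded above by a constant less than $1$. If no admissible function exists for large $n$, then $\mathcal R(u)\ge(1-o(1))\epsilon^2$.*

*Proof.* **Separation.** Put $K=(1+\epsilon)/(1-\epsilon)$ and $d=Ku^{-1/2-\eta}$. In the Hilbert space of real entire functions with norm $\|\cdot\|_D$, let $\mathcal C$ be the convex hull of the vectors representing $g\mapsto g(\lambda)/f(\lambda)$, for $\lambda\in[\lambda_0,D]$.

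Suppose that every element of $K\mathcal C-\mathcal C$ has norm at least $d$. By separation, some unit vector $g$ satisfies $Km_--m_+\ge d$, where $m_-$ and $m_+$ are the minimum and maximum of $g/f$ on the interval. Then $m_-\ge d/K$ and $m_+\le Km_-$. So $(1-\epsilon)g/m_-$ is admissible, a contradiction.

Hence there are probability measures $\alpha_0,\alpha_1$ on $[\lambda_0,D]$ such that $\Delta=(K\alpha_1-\alpha_0)/f$ satisfies

$$\sum_{k\ge0}\frac{(\int\lambda^k\,d\Delta)^2}{k!\,D^k}\le K^2u^{-1-2\eta}.\tag{11}$$

**Two priors.** For $j\in\{0,1\}$, draw points $\lambda_x$ from a Poisson process with intensity

$$\pi_j=e^\lambda\big(2uK^j\alpha_j/f+u^{1-\eta}\delta_D\big),$$

where $\delta_D$ is the point mass at $D$. Give these *light* symbols probabilities $\lambda_x/n$, and give the remaining mass to one heavy symbol.

The expected light mass is at most $n^{-c+o(1)}$. The sum $\sum_x e^{-\lambda_x}f(\lambda_x)$ has mean $2uK^j+O(u^{1-\eta})$ and variance at most its mean. So with probability $1-o(1)$, the light mass is at most $n^{-c/2}$ and this sum is within $u^{1-\eta/4}$ of $2uK^j$. Condition each prior on these two events. By Lemma 1 with $n'=n$, every distribution in the support of prior $j$ satisfies

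$$\|U_\mu-2uK^j\|_{L^2}=o(\epsilon u).\tag{12}$$

**Indistinguishability.** The laws $\mathrm{bin}(n,w)$ and $\mathrm{Poi}(nw)$ are within total variation distance $w$ [1]. At a total variation cost of $o(1)$, we may therefore replace the light counts by independent $\mathrm{Poi}(\lambda_x)$ variables and remove the conditioning.

The numbers of light symbols seen $k\ge1$ times are then independent Poisson variables, with means $m_{jk}=\int e^{-\lambda}\lambda^k/k!\,d\pi_j$. Since $m_{0k}\ge u^{1-\eta}D^k/k!$, inequality (11) bounds the Kullback–Leibler divergence by

$$\sum_k\frac{(m_{1k}-m_{0k})^2}{m_{0k}}\le4K^2u^{-\eta}\to0.$$

These numbers determine the heavy count. Label the symbols uniformly at random from a sufficiently large finite alphabet. Then the law of $X^n$ given these numbers does not depend on $j$. So the two mixture laws $P_0,P_1$ of $X^n$ have total variation distance $o(1)$.

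**Risk.** Let $\hat U$ have worst-case risk $r^2$, and put $Z=\hat U/(2u)$. By (12),

$$\|Z/K^j-1\|_{L^2(P_j)}\le(1+o(1))r+o(\epsilon).$$

On the other hand, Jensen's inequality gives, for every real $Z$,

$$\frac{(Z-1)^2+K(1-Z/K)^2}{K+1}\ge\Big(\frac{K-1}{K+1}\Big)^2=\epsilon^2.$$

Integrating against $\min(P_0,P_1)$ yields $r\ge(1-o(1))\epsilon$. $\square$

### E.2 Growth of Admissible Functions

We use a standard harmonic-measure bound. Suppose that a subharmonic function on an upper half-disc of radius $r$ is at most $0$ on the diameter and at most $B\ge0$ on the arc. Then, for $|z|\le r/2$, it is at most

$$CB\operatorname{Im}z/r.\tag{13}$$

**Lemma 8.** *For each $\theta>1$ there are $\eta,r>0$ with the following property. Suppose that $\ell\to\infty$, $\ell=o(L)$, $\mu=o(R)$, $\epsilon<1$ and $D=(1-\eta)L$. Then every admissible $g$ satisfies*

$$|g(\lambda_0+z)|\le2\exp(\theta\sigma|\operatorname{Im}\sqrt z|)\qquad\text{for }|z|\le rR.$$

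*Proof.* Choose $\eta\le1/3$ with $1+3\eta<\theta$, and take $\beta=2$ in Lemma 6. Consider the subharmonic function

$$J(s)=\Lambda^{-1}\log\big|g(\lambda_0+R\psi(s))/2\big|.$$

By (4), (9) and $\lambda_0=o(R)$, we have $J\le(1+3\eta)Q_2\circ\psi$.

Fix $X\ge1$, and examine $J-(1+3\eta)V$ on the rectangle $|x|\le X$, $0\le y\le\pi/4$.

- On the bottom it is nonpositive, because $R=o(L)$ and $|g|\le2$ on $[\lambda_0,D]$.
- On the top it is nonpositive, by Lemma 6(b).
- On the vertical sides it is at most $\cosh2X+3\pi/2\le6e^{2X}$.

Since $\cos(3\pi/8)>1/3$, the maximum principle gives

$$J-(1+3\eta)V\le36e^{-X}\cosh(3x)\cos(3y-3\pi/8).$$

As $X$ is arbitrary, the left side is at most $o(1)$ on the upper half-disc $|s|\le1/2$. By (13), it is then at most $o(1)\,y$ on $|s|\le1/4$.

Finally, $V/y\to4$ and $(\operatorname{Im}\rho)/y\to1$ as $s\to0$. Hence $J\le4\theta\operatorname{Im}\rho$ on a fixed small upper half-disc. Since $\sigma=4\Lambda/\sqrt R$, this is the claim. $\square$

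**Lemma 9.** *Fix $\epsilon<1$ and $\tau>0$, and let $\mu\to\infty$. Suppose that real entire functions $G=G_n$ satisfy, for each fixed $X$ and all large $n$,*

$$|G(z)|\le2e^{\tau\mu|\operatorname{Im}z|}\ \ (|z|\le X),\qquad\Big|\frac{G(x)}{F(\mu(x^2+\mu/L))}-1\Big|\le\epsilon\ \ (-X\le x\le X).$$

*Then $\tau\ge8/\pi$.*

*Proof.* Fix $M>0$ and $X\ge2$, and let $\phi_M=\max(\phi,-M)$. By (5) and the uniform continuity of $\phi_M$, we have $\mu^{-1}\log|G|\le\phi_M+o(1)$ on $[-X,X]$. On the upper arc $|z|=X$, we have $\mathsf P[\phi_M]\ge-y/(X-1)^2$, because $\int|\phi|=8/3<\pi$. So throughout the upper half-disc,

$$\mu^{-1}\log|G|\le\mathsf P[\phi_M]+\big(\tau+(X-1)^{-2}\big)y+o(1).$$

Fix $0<r<x_0<1/2$. By (5), $\mu^{-1}\log G(x_0)\to\phi(x_0)$. Apply the sub-mean-value inequality on the circle $|z-x_0|=r$, using $|G(\bar z)|=|G(z)|$. Letting $n\to\infty$ and then $M,X\to\infty$ gives

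$$\phi(x_0)\le\frac1\pi\int_0^\pi\Big(\mathsf P[\phi](x_0+re^{it})+\tau r\sin t\Big)dt.$$

Now $\mathsf P[\phi]=\mathsf P[\phi_0]+1+2\log|z|$. Expanding to first order in $r$ gives $\tau+\partial_y\mathsf P[\phi_0](x_0)\ge0$. Let $x_0\to0$ and apply Lemma 3. $\square$

In each of the next three proofs, we suppose that admissible functions exist along a subsequence and derive a contradiction. Lemma 7 then gives the lower bound.

### E.3 Proof of Theorem 1

Suppose that $a\mu/L\to\infty$. Take $u=n^\gamma$, $D=(1-\gamma)L/2$, $\eta=1/2$, and any fixed $\epsilon\in(0,1)$.

By (4), an admissible $g$ satisfies $\log|g(\lambda_0+w^2)|\le2L$ for $|w|\le\sqrt{D/2}$. It also satisfies $|g(\lambda_0+w^2)|\le2$ on the real diameter. Set

$$G(z)=g(\lambda_0+\mu z^2/a).\tag{14}$$

By (13), on each fixed disc,

$$|G(z)|\le2e^{\tau_n\mu|\operatorname{Im}z|},\qquad\tau_n=C\sqrt{L/(a\mu)}\to0.$$

If $\mu$ is unbounded, this contradicts Lemma 9 along a further subsequence. Otherwise we may take $\mu$ constant. Montel's theorem then gives a limit that is entire and bounded by $2$, and hence constant. But the limit vanishes at $0$ and is at least $(1-\epsilon)F(\mu)>0$ at $1$, a contradiction.

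Thus $\liminf\mathcal R(u)\ge\epsilon^2$. Let $\epsilon\uparrow1$ and recall that $\mathcal R(u)\le1+1/u$. $\square$

### E.4 Proof of Theorem 2

Let $u=u_*^\gamma$ with $\gamma<1$. Choose $\theta>1$ such that $\tau\triangleq\frac8\pi\theta\gamma^{3/4}<\frac8\pi$. Take $\eta$ and $D$ from Lemma 8, and fix any $\epsilon\in(0,1)$. Since $a\mu=o(L)$, we have $\mu=o(\ell)$, $\ell=o(R)$ and $R=o(L)$. So the size conditions of Lemmas 7 and 8 hold.

By (1), $\theta\sigma\sqrt{\mu/a}=2\theta\sqrt{\mu T}=\tau\mu$. Lemma 8 therefore shows that the function (14) satisfies the hypotheses of Lemma 9 with $\tau<8/\pi$, a contradiction. Again let $\epsilon\uparrow1$. $\square$

### E.5 Proof of Theorem 3

Here $\mu=o(T)$, $T=o(\ell)$ and $\ell=o(R)$. Fix $d>0$. Take $\eta$ and $D$ from Lemma 8 with $\theta=1+d$, and set $\epsilon=e^{-(1+4d)^2T}=u^{-o(1)}$. For admissible $g$, put

$$G(z)=1-g(\lambda_0+z^2/a),\qquad B(x)=1-F(a\lambda_0+x^2).$$

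On any disc of radius $O(\sqrt T)$ about the origin, Lemma 8 gives $|G|\le3e^{2(1+d)\sqrt T|y|}$. At the real points of such a disc, $|G-B|\le\epsilon$.

Let $\nu=d^2/(2(1+3d)^2)$, and consider

$$I(\omega)=\int_{\mathbb R}B(x)\,e^{i\omega x-\nu x^2}dx.$$

The function $B$ is $e^{-x^2}$ times an even polynomial of degree $2\mu-2$, and $e^{-\mu-x^2}\le B\le1$. Hence $I(\omega)=e^{-\omega^2/(4+4\nu)}\Pi(\omega)$, where $\Pi$ is a real polynomial of degree at most $2\mu-2$ with $\Pi(0)\ge e^{-\mu}$.

By Chebyshev's bound on the growth of polynomials, $|\Pi(0)|$ is at most $C^\mu$ times the maximum of $|\Pi|$ on $[2(1+2d)\sqrt T,\ 2(1+3d)\sqrt T]$. So some $\omega$ in this interval satisfies

$$|I(\omega)|\ge\exp\big(-(1+3d)^2T-O(\mu)\big).\tag{15}$$

For an upper bound, put $Y=d\sqrt T/\nu$. Restrict the integral to $[-Y,Y]$ and replace $B$ by $G$. This changes it by $O(\epsilon+e^{-\nu Y^2})$. Now move the contour to the other three sides of the rectangle $[-Y,Y]\times[0,Y]$. On those sides, the modulus of the integrand is at most

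$$3\exp\big(-2\nu Yy+\nu y^2-\nu x^2\big)\le3e^{-\nu Y^2}=3e^{-2(1+3d)^2T}.$$

Thus $|I(\omega)|\lesssim\epsilon+\sqrt T\,e^{-2(1+3d)^2T}$. This contradicts (15), because $\mu=o(T)$.

Lemma 7 gives $\mathcal R(u)\ge(1-o(1))e^{-2(1+4d)^2T}$. Let $d\downarrow0$ and use (1). $\square$

### E.6 Proof of Corollary 1

If $\ell/L^{1/3}\to\infty$, apply Theorem 3 at the level $\min\{u,e^{\sqrt L}\}$ and use monotonicity.

Conversely, suppose that $\mathcal R(u)\to0$ while $\ell=O(L^{1/3})$ along a subsequence. Choose $u'\ge u$ with $u'=n^{o(1)}$, such that its parameter $T'$ in (1) tends to infinity slowly enough that $T'=o(\log(1/\mathcal R(u)))$. Theorem 3 gives $\mathcal R(u')=e^{-(2+o(1))T'}>\mathcal R(u)$, which contradicts monotonicity. $\square$
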